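# No Error Margin Makes Platoon Safety Decidable when Gaps Are Unbounded and Parked Cars Stay Put

Claude

*Autonomous unpublished manuscript*

**Abstract.** Formal methods can certify that a cooperative adaptive cruise control (CACC) protocol avoids collisions despite packet delay and loss. The undecidability of such problems is usually blamed on infinite precision, so one expects every design that is safe with a margin to be certifiable. We show that this is false. Consider eight cars with finite-state controllers, bounded speeds, unbounded gaps and unlimited radio range. No algorithm separates the protocols that collide under ideal conditions from those that stay safe under prescribed radar, timer, network and actuator errors. The errors may be arbitrarily large, provided accelerating and braking keep their signs, so that a parked car stays put. With exact timers and actuators, two cars with a bounded gap and a noisy radar suffice, as soon as the packet delay is uncertain. In the other direction, separation is decidable if gaps and speeds are bounded, commands are spaced in time, nominal accelerations are constant between commands, and the margin covers both radar and actuators.

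## I. Introduction

CACC increases road capacity by letting vehicles exchange messages and drive closer together. Since messages can be late or lost, collision avoidance needs a proof. String stability analysis bounds the growth of errors along a platoon. Hybrid system verification addresses collisions directly [1]–[3].

Rodrigues da Silva and Lin [1] followed the second approach. They verified a control envelope with nondeterministic delay and loss in differential dynamic logic (d$\mathcal L$), using ghosts and cuts to simplify the arithmetic. They describe verification as semi-decidable, which would make computational cost the only obstacle to certifying other safe designs.

Taken literally, this is not so [4], [5]. The standard reply is that undecidability depends on exact arithmetic, which no physical system performs. On a compact state space, safety is semi-decidable for systems that remain safe under a small disturbance of all their variables [6]–[8]. Bounded constant-rate plants with delayed, finite-precision sensors have finite-state behavior [9]. Reachability becomes decidable even for counter machines once the counters are lossy [10].

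These results do not cover the highway. Gaps have no upper bound, and much of the uncertainty is in the radar and the network. Moreover, a parked car does not drift. If it did, two cars parked indefinitely would never be safe. Hence, we ask whether every CACC protocol that is safe with a physically meaningful margin can be certified.

Our main contribution is a negative answer for eight cars with unbounded gaps and unlimited radio range, under every margin that preserves the signs of accelerating and braking (Theorem 1). It rests on a fact of independent interest: four real registers can compute without error even if each update is known only up to a constant factor.

- Unlike [11], where the tolerance is topological and may shrink as the computation grows, the error bounds here are fixed in advance and apply at every step.
- Unlike [12], where a purpose-built vector field corrects small absolute errors by rounding to integers, the plant here consists of double integrators. Its uncertainty grows in proportion to the distance driven.
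- Unlike the constant-rate plants of [9], a bounded two-car system with a coarse radar is undecidable when timers and actuators are exact and the delay is uncertain (Theorem 2). The proof uses no unbounded queue of delayed actions, which is the source of undecidability in [13].
- Unlike [6]–[8], our positive result for bounded gaps, bounded speeds and spaced commands leaves parked cars undisturbed (Theorem 3). Its strategy of finite abstraction comes from those works.

The completeness theorems of d$\mathcal L$ for given invariants [14] and for open finite-horizon properties of linear equations [15] are not affected. Our question concerns unbounded time, with no invariant supplied.

Section II formulates the problem. Section III builds the register machine, and Sections IV and V implement it with cars. Section VI gives the decidable cases and two examples. Section VII concludes.

## II. System Model and Problem Formulation

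There are $N$ cars in one lane, with car 1 in front. Car $i$ has position $x_i$ and speed $v_i\ge0$. The gaps are $d_i=x_{i-1}-x_i$ for $i\ge2$, and car 1 sees a free road. A collision occurs when a gap reaches zero. An adversary resolves the following uncertainties.

- **Actuators.** The commands *accelerate*, *coast* and *brake* draw a value from $[a,A]$, $\{0\}$ and $[-B,-b]$, respectively. Until the next command, the acceleration is this value plus a piecewise continuous disturbance of size at most $\eta$, where $0\le\eta<\min(a,b)$. A speed of zero stays zero while the acceleration is negative. Thus a car that has braked to a stop is *parked*.
- **Radar.** A reading differs from the car's gap by at most $\delta$. At bounded speeds this also covers a bounded sensor delay.
- **Timers.** A timer set to a rational $T>0$ expires after a time in $[T/\kappa,\kappa T]$, where $\kappa\ge1$.
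- **Network.** Any car can send to any other. A packet is lost or arrives after a delay in $[0,\tau]$. A new packet replaces one still in flight on the same link.

Each car runs a deterministic finite automaton with finitely many timers and a finite packet alphabet. It reacts to the start of the run, to timer expiries and to packet arrivals. In a reaction it may compare a radar reading with rational thresholds, issue a command, restart timers and send packets. Every car issues a command at time 0. Simultaneous events are processed in any order, and a run has finitely many events in bounded time.

A *protocol* consists of these automata and a closed rational box, possibly unbounded, of initial gaps and speeds. A *profile* is a rational tuple $E=(a,A,b,B,\eta,\delta,\kappa,\tau)$. A profile $E'$ is *wider* than $E$ if each of its uncertainty ranges contains that of $E$. Every $E$-run is then an $E'$-run. A profile has *exact timers and actuators* if $a=A$, $b=B$, $\eta=0$ and $\kappa=1$. A run is *fair* if it lasts forever and every link on which infinitely many packets are sent delivers infinitely many.

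**Problem 1.** Given a protocol, a nominal profile $E$, a wider profile $E'$ and a rational clearance $d_0>0$, distinguish the following cases:

- *safe with margin:* every $E'$-run keeps all gaps at least $d_0$;
- *unsafe:* some $E$-run has a collision.

Any answer is allowed when neither case holds.

A *certifier* is an algorithm, not required to terminate, that accepts every protocol that is safe with margin and no unsafe one. Any sound calculus with checkable proofs that proved the safety of all protocols of the first kind would give a certifier, by enumeration of proofs. Thus, ruling out certifiers rules out every such use of ghosts, cuts and invariants.

The negative results reduce from the halting problem for two-counter machines started at zero. The set of such machines that do not halt is not recursively enumerable [16]. We first make these machines tolerate large errors, and then implement them on the road.

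## III. The Imprecise Register Machine

Logarithms are to base 2. Fix an integer $K\ge2$.

**Definition 1.** A *$K$-register* holds a real number $r\ge0$ and has two operations.

- An *increment* adds an amount in $[1,K]$.
- A *decrement* either succeeds or fails. A success subtracts an amount in $[1,K]$ and leaves $r\ge0$. A failure changes nothing and is possible only if $r\le2K$.

A *program* is a finite automaton that issues these operations and sees only whether decrements succeed. An adversary chooses the initial values, amounts and outcomes. Registers not operated on keep their values.

An integer $k$ cannot be stored as $k$ increments, since it would be read back only up to a constant factor. Storing $2^k$ by repeated doubling fails for the same reason. We store $k$ as the *height of a tower of exponentials*. Each logarithm taken on the way down then suppresses the errors made at higher levels.

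### A. Exponentials and logarithms

To *drain* a register is to decrement it until the first failure. If it held $X$ and there were $n$ successes, then

$$n\le X\le K(n+2).\tag{1}$$

Inequality (1) also holds for the value $X$ obtained by incrementing a drained register $n$ times.

The next two routines turn a value $Y\ge1$ in register $y$ into a value $Z$ in register $z$. In both, $n$ is the number of successes in draining $y$.

**Grow.** Drain $z$ and increment it $4K$ times. Then drain $y$, incrementing $z$ another $4K$ times after each success. By (1),

$$2Y\le4K(n+1)\le Z\le K\big(4K(n+1)+2\big)\le10K^2Y.$$

**Shrink.** Drain $z$. Then drain $y$, incrementing $z$ after every $6K$-th success. Let $q=\lfloor n/(6K)\rfloor$ be the number of increments. By (1), $Y\le7K^2(q+1)$. If $q\ge1$, then

$$1\le q\le Z\le3Kq\le Y/2,\qquad Y\le14K^2Z.$$

Fix an integer $\lambda$ with $2^\lambda\ge14K^2$. Each of the following routines uses its input register and two free registers. The finite control keeps track of their names.

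**Up**, with input $X$ in $x$. Drain $y$ and increment it once. Then drain $x$. After each success, run Grow and exchange the names $y,z$. If there were $n$ successes, the output $Y$ in $y$ satisfies

$$n\le\log Y\le\lambda(n+1).\tag{2}$$

**Down**, with input $Y\ge1$ in $y$. Drain $x$. Run Shrink repeatedly until a run has $q=0$. After each run with $q\ge1$, increment $x$ and exchange the names $y,z$. Let $s$ be the number of runs with $q\ge1$. Each divides the value by a factor in $[2,2^\lambda]$, and the input of the last run lies in $[1,2^\lambda]$. Hence

$$s\le\log Y\le\lambda(s+1).\tag{3}$$

By (1), the output in $x$ lies in $[s,K(s+2)]$.

### B. Exact counters

Put $\Gamma=4K\lambda$. For a positive integer $\theta$, let $\nu=2\lambda\theta$ and $m=K(\nu+2)$. Choose $\theta$ so large that

$$2^\nu\ge m,\qquad \nu\ge2(\lambda+\log\Gamma)+2,\qquad 2^\theta>\Gamma K(m+2).\tag{4}$$

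Define three operations.

- *Reset* drains a register and increments it $m$ times.
- *Push* applies Up.
- *Pop* applies Down. It answers "nonempty" if $s\ge\theta$ and "empty" otherwise. This requires counting only to the constant $\theta$.

**Lemma 1.** After a reset and $k$ pushes, the next $k$ pops answer "nonempty" and the following pop answers "empty", whatever the adversary does.

*Proof.* Let $X_0$ be the value after the reset, so that $m\le X_0\le K(m+2)$. Let $X_j$ be the value after $j$ pushes. For $j<k$, let $n_j$ count the successes when $X_j$ is drained.

If $X_j\ge m$, then (1) gives $n_j\ge\nu$, and (2) gives $X_{j+1}\ge2^\nu\ge m$. Therefore, for all $j<k$,

$$n_j\ge\nu,\qquad n_j\le X_j\le2Kn_j.\tag{5}$$

Let $Z_k=X_k$, and let $Z_{k-1},\dots,Z_0$ be the values after the successive pops. We prove by downward induction that

$$X_j/\Gamma\le Z_j\le\Gamma X_j.\tag{6}$$

Assume (6) for $j+1$. By (2) and (4),

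$$0<n_j-\log\Gamma\le\log Z_{j+1}\le\lambda(n_j+1)+\log\Gamma.$$

By (3)–(5), the pop applied to $Z_{j+1}$ has

$$s\ge\frac{n_j-\log\Gamma-\lambda}{\lambda}\ge\frac{n_j}{2\lambda}\ge\theta$$

and

$$s+2\le\lambda n_j+\lambda+\log\Gamma+2\le2\lambda n_j.$$

So it answers "nonempty", and $n_j/(2\lambda)\le Z_j\le2K\lambda n_j$. With (5), this proves (6) for $j$.

Finally, $1\le Z_0\le\Gamma K(m+2)<2^\theta$. By (3), the next pop has $s<\theta$. ∎

Lemma 1 does not allow pushes and pops to alternate. Minsky's coding [16] makes that unnecessary.

**Lemma 2.** From $K$ and a two-counter machine $M$, one can compute a program on four $K$-registers with the following properties. If $M$ does not halt, no execution halts. If $M$ halts, every execution halts, and the number of increments has a bound independent of the adversary.

*Proof.* Keep two of the counters of Lemma 1, each in one register, and leave two registers free. A push or pop touches only its own register and the free ones, and leaves its result in one of these three.

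Suppose one counter has been reset and pushed $k$ times. Reset the other, and pop the first until it is empty. Let $p\in\{2,3\}$.

- Pushing the second counter $p$ times per nonempty pop, and $r$ more times at the end, replaces $k$ by $pk+r$.
- Pushing it once per $p$ nonempty pops replaces $k$ by $\lfloor k/p\rfloor$ and reveals $k\bmod p$.

In these transfers, each counter is reset, then only pushed, then only popped. Hence Lemma 1 applies throughout.

Represent the counter values $(\alpha,\beta)$ of $M$ by $k=2^\alpha3^\beta$. An increment of $M$ is a multiplication by $p$. A test-and-decrement is a division by $p$, which is undone if the remainder is not zero.

The sequence of resets, pushes and pops therefore depends only on $M$. A reset produces a bounded value. A push or pop with a bounded input terminates, uses boundedly many increments and has a bounded output. The initial register contents affect only the number of decrements. ∎

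## IV. The Eight-Car Protocol

Fix any profile $E'$ and any $d_0>0$. Initially all speeds are zero and all gaps are at least $d_0$. Every car starts with the command *brake*.

**Hops.** A *hop* consists of accelerating until a timer set to 1 expires, and then braking. The speed never exceeds $V=(A+\eta)\kappa$. The hop ends when a second timer, set to $\kappa V/(b-\eta)$, expires. By then the car is parked again. The distance covered lies between

$$\ell=\frac{a-\eta}{2\kappa^2}>0\qquad\text{and}\qquad \bar\ell=\kappa V+\frac{V^2}{2(b-\eta)}.$$

Take $\ell$ as the unit of length, and choose an integer $K\ge\max(2,\bar\ell,2\delta)$. Put $g_i=d_i-d_0$.

In the operation $\mathrm{try}_i$, car $i$ reads its radar. If the reading is at least $d_0+K+\delta$, it hops and answers yes. Otherwise it stays parked and answers no. Car 1 always answers yes. For the other cars, at the time of the reading,

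$$\text{yes}\ \Rightarrow\ g_i\ge K,\qquad \text{no}\ \Rightarrow\ g_i<2K.\tag{7}$$

Hence these operations keep every $g_i$ nonnegative at all times.

**Registers.** The four registers are $g_2,g_4,g_6,g_8$. The quantities $g_3,g_5,g_7$ are *spacers*.

- To decrement $g_{2j}$, perform $\mathrm{try}_{2j}$.
- To increment $g_{2j}$, perform $\mathrm{try}_{2j-1}$. If it answers no, abandon the computation and leave all cars parked.

Each operation changes at most one register and one spacer. By (7), Definition 1 is satisfied until the computation is abandoned.

**Communication.** Car 1 runs the program of Lemma 2 and directs the other cars by the alternating-bit method [17]. It has a repeating timer whose ticks are more than $2\tau$ apart. At each tick it sends the current request, tagged with a bit that alternates between successive requests to the same car. The recipient performs the operation when it first sees the new bit. Once it has finished, it answers every further copy with the result. Car 1 moves on only after it receives a result. It performs its own operations locally, starting at a tick.

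Each copy and its reply are delivered or lost before the next tick. So every reply belongs to the current request, no request is performed twice, and only one car moves at a time. In a fair run, every request is completed.

If the program halts, car 1 stays parked and tells car 2 to hop forever without reading its radar.

**Theorem 1.** Fix any profile $E'$ and any rational $d_0>0$. From a two-counter machine $M$, one can compute an eight-car protocol, started at rest with arbitrary gaps of at least $d_0$, such that:

1. if $M$ does not halt, every $E'$-run keeps all gaps at least $d_0$;
2. if $M$ halts, there is a $G$ such that every fair $E'$-run whose initial gaps are at least $G$ has a collision.

Speeds are bounded and each car's commands are separated by a positive minimum time, but gaps are unbounded. Consequently, whenever $E'$ is wider than $E$, Problem 1 for eight cars and these fixed profiles has no certifier. In particular, it is undecidable.

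*Proof.* If $M$ does not halt, neither does the program, by Lemma 2. Only the operations $\mathrm{try}_i$ are performed, and (7) gives the first claim.

If $M$ halts, let $I$ bound the number of increments. A spacer decreases only during an increment, and then by at most $K$. With $G=d_0+K(I+2)$, no increment answers no. A fair run therefore completes the program, and car 2 hits car 1.

Fair $E$-runs exist from every initial state, and they are $E'$-runs. Thus a certifier would accept the protocol exactly when $M$ does not halt. This would make the non-halting machines recursively enumerable. ∎

The theorem also holds behind an additional uncontrolled leader that never reverses, as in [1]. The gap ahead of car 1 is then one more spacer.

## V. The Two-Car Protocol

We now bound the gap and assume exact timers and actuators. Numbers will be stored in the phases of timers and checked by strict inequalities, an idea from [5], [11]. Those works test the continuous state exactly. Here the only sensor has error $\delta$, so we use the gap as an amplifier: any nonzero speed difference eventually becomes visible.

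Fix $A,B,\delta,d_0$ and $\tau>0$. Both cars start at speed 1. The leader coasts forever and sends a packet at every multiple of a rational period $P\le\tau$, chosen below.

**Dials.** The follower has a base timer that ticks at the multiples of $P/4$. It also has five *dials*, which are timers restarted with duration $P$ whenever they expire. Dial $j$ expires at the times $kP+\varphi_j$, where $\varphi_j\in[P/4,3P/4]$. Put $u_j=\varphi_j-P/2$.

To *redraw* a dial, the follower waits for a packet that arrives between the ticks $P/4$ and $3P/4$ of a period, and restarts the dial at that moment. The network can produce any phase in $(P/4,3P/4)$ in this way.

**Kicks.** Choose positive integers $m_+,m_-$ with $Am_+=Bm_-=c$. Let $\varphi$ be $P/4$ or one of the $\varphi_j$. Accelerating during $[kP,kP+\varphi]$ for $m_+$ periods, and coasting otherwise, adds exactly $c\varphi$ to the speed. Braking in the same way for $m_-$ periods subtracts $c\varphi$.

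Hence, for any fixed integer combination $F$ of $P/4$ and the $u_j$, the follower can change its speed by exactly $cF$. Call this a *kick by $F$*. We use only finitely many combinations, so every kick lasts at most $n_0$ periods, where $n_0$ does not depend on $P$.

Choose $P$ with $2n_0P\max(A,B)<1$. Each kick will be followed by its opposite before any other kick is made, so the follower's speed stays in $(0,2)$. During one kick and one further period, the gap changes by at most $R=(n_0+1)P$.

**Comparisons.** Put $H=\delta+2R$ and $d_*=d_0+3\delta+6R$. The initial gap is $d_*$. Write $y=d_2-d_*$, and let $\hat y$ be its radar reading, taken once per period outside kicks. Starting from equal speeds and $|y|\le H$, the follower finds the sign of $F$ as follows.

1. Kick by $F$. Now $|y|\le H+R$.
2. Coast until $|\hat y|>H+R+\delta$. A positive reading proves that the gap grew while coasting, so $F<0$. A negative reading proves $F>0$. This step ends if and only if $F\ne0$.
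3. Kick by $-F$. The speeds are equal again, and $|y|\le H+3R+2\delta$.
4. If $\hat y>0$, kick by $P/4$, coast until $\hat y\le0$, and kick by $-P/4$. If $\hat y\le0$, do the mirror image.

In the first case of step 4, the coasting ends at a nonpositive reading that follows a positive one. At that moment $-\delta-R\le y\le\delta$. So the step ends with equal speeds and $|y|\le H$. The other case is symmetric. Throughout the four steps,

$$|y|\le H+4R+2\delta=3\delta+6R.\tag{8}$$

**Registers.** Four dials have $0<u_j\le P/4$ and represent the values

$$r_j=\log\frac{P}{4u_j}\ge0.$$

They are first started at time $3P/4$, so that $r_j=0$. The fifth dial is a spare, with value $\bar u$.

- To increment $r_j$, redraw the spare until two comparisons show $u_j/4<\bar u<u_j/2$. Then exchange the roles of the spare and dial $j$.
- To decrement $r_j$, first compare $16u_j$ with $P$. If $16u_j>P$, report failure. Otherwise, redraw the spare until $2u_j<\bar u<4u_j$, and exchange the roles.

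An increment or successful decrement changes $r_j$ by an amount in $(1,2)$ and keeps it nonnegative. A failure implies $r_j<2$. So every operation that ends satisfies Definition 1 with $K=2$.

The follower runs the program of Lemma 2. If the program halts, the follower kicks by $P/4$ and coasts forever.

**Theorem 2.** Assume exact timers and actuators, and fix rational $\delta\ge0$, $\tau>0$ and $d_0>0$. From a two-counter machine $M$, one can compute a two-car protocol with a single initial state such that:

1. if $M$ does not halt, the gap stays at least $d_0$ under radar error $\delta$ and arbitrary delay and loss;
2. if $M$ halts, some run with an exact radar, no loss and delays at most $\tau$ has a collision.

The gap and speeds have upper bounds independent of $M$, and each car's commands are separated by a positive minimum time. Consequently, even for such bounded protocols, Problem 1 has no certifier when both profiles have exact timers and actuators and the nominal delay bound is positive.

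*Proof.* If $M$ does not halt, the program never halts, whether or not some operation runs forever. Then (8) gives $d_2\ge d_0$.

Suppose $M$ halts. At each redraw, delay one packet so that $\bar u$ falls in the required open interval and differs from $P/16$. Deliver all other packets at once, so that they are ignored. No comparison has $F=0$, so every operation ends. The program halts, and the follower closes the gap at the constant rate $cP/4$.

In every run the gap is at most $d_*+3\delta+6R$, the speeds are below 2, and commands are at least $P/4$ apart. The last claim follows as in Theorem 1. ∎

## VI. Verification with Bounded Gaps

We now show that the features used above are needed. Bounding the gaps in Theorem 1 restores decidability for suitable margins. So does adding an actuator margin to the radar margin in Theorem 2, or setting its delay to zero.

Let $h$ be the reciprocal of a positive integer. In a *grid run*, the event times, initial gaps and speeds, drawn values and accelerations are multiples of $h$. Accelerations are constant between consecutive multiples of $h$.

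**Lemma 3.** Given a protocol, a profile, $h$ and rationals $D$ and $\sigma\ge0$, one can decide whether a grid run brings some gap down to $\sigma$ or less while all gaps and speeds stay at most $D$.

*Proof.* At grid times, speeds are multiples of $h^2$. There are finitely many speeds and accelerations, so the distance covered in one step belongs to a finite set of rationals. This includes steps in which a car stops. Hence the gaps lie in a computable lattice and take finitely many values in $[\sigma,D]$.

Automaton states, drawn values, packets in flight, and the ages of timers and packets also take finitely many values. Within a step the gaps are piecewise quadratic with rational data. The question is therefore reachability in a computable finite graph. ∎

**Theorem 3.** Suppose we are given a bound $D$ on all gaps and speeds in $E$-runs, valid up to the first collision.

1. Suppose we are also given $\mu>0$ such that each car's commands are at least $\mu$ apart in $E$-runs. If $\eta=0$, $\eta'>0$ and $\delta'>\delta$, then Problem 1 is decidable.
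2. If $E$ has exact timers and actuators, $\tau=0$, and there is a single initial state, then it is decidable whether some $E$-run has a collision.

*Proof.* In case 2, every run is a grid run for a suitable $h$, and Lemma 3 applies with $\sigma=0$.

In case 1, put $\sigma=\min(\eta',\delta'-\delta,d_0/2,1)$. We compute $h$ so that every colliding $E$-run yields a grid $E'$-run that stays within the bound $D+1$ and brings a gap down to $\sigma$. By Lemma 3 we can search for such a run. If one exists, the protocol is not safe with margin. If none exists, it is not unsafe.

Take $h\le\mu/4$ such that $a,A,b,B,\tau$, all timer bounds and the finite endpoints of the initial box are multiples of $h$. The constants in $O(h)$ below are computable. They depend neither on $h$ nor on the length of the run.

*Events.* Take an $E$-run up to its first collision. Round every event time up to a multiple of $h$, keeping the order of events. As in [18], this preserves all bounds on timers and delays, since they are closed and are multiples of $h$. Round the initial state and the drawn values within their ranges.

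*Motion.* Fix a car with original trajectory $(x,v)$. Let $\rho$ map its rounded command times to the original ones. Let it be linear in between, with slope 1 after the last command. Then

$$t-h<\rho(t)\le t,\qquad |\rho'-1|\le\gamma:=2h/\mu\le1/2.$$

Let $\alpha(t)$ be the original drawn value in force at time $\rho(t)$. It is constant on each grid step. For the new trajectory $(\tilde x,\tilde v)$, put

$$w=v\circ\rho,\qquad e=\tilde x-x\circ\rho,\qquad f=\tilde v-w.$$

At each grid time, choose the new acceleration $\tilde\alpha$ to be a multiple of $h$ nearest to $\alpha-e-2f$. As long as $|e|,|f|\le1$, both $e$ and $f$ have bounded derivatives. Hence

$$\tilde\alpha=\alpha-e-2f+O(h),\qquad e'=f+(1-\rho')w=f+O(h).$$

Let $z=e+f+\gamma w$, so that $e'\le z-e$. Where $z\le e$, we have $e'\le0$.

Where $z>e$, we have $\tilde v>(1-\gamma)w\ge0$. The new car is then moving, so $\tilde v'=\tilde\alpha$. Also $w'\ge\rho'\alpha$, because stopping can only raise the derivative of the speed. Therefore, almost everywhere on this set,

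$$z'=e'+\tilde\alpha-(1-\gamma)w'\le-e-f+O(h)=-z+O(h).$$

Initially $e$ and $z$ are $O(h)$. The two cases show that $\max(e,z)$ cannot increase while it exceeds a fixed multiple of $h$. Thus $\max(e,z)\le O(h)$.

For the lower bound, let $\underline z=e+f-\gamma w$, so that $e'\ge\underline z-e$. Where $\underline z<e$, we have $w>0$, and hence $w'=\rho'\alpha$. Since $\tilde v'\ge\tilde\alpha$, we obtain $\underline z'\ge-\underline z-O(h)$ there. Thus $\min(e,\underline z)\ge-O(h)$.

It follows that $|e|,|f|=O(h)$. For small $h$, the assumption $|e|,|f|\le1$ therefore never fails.

*Admissibility.* The disturbance needed by each new car is $O(h)$. Gaps at corresponding events differ by $O(h)$, as do gaps and speeds at equal times. Choose $h$ so that all these errors are at most $\sigma$. The original radar readings are then allowed under $E'$, so the automata make the same decisions. The new run is a grid $E'$-run within the bound $D+1$, and at the time of the original collision one of its gaps is at most $\sigma$. ∎

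**Example 1.** Let the acceleration be drawn from $[1,3]$ m/s² and the braking from $[4,8]$ m/s², with disturbances up to $0.5$ m/s². Let timers be wrong by up to a factor of 2, and the radar by up to 2 m. Let packets be lost or delayed by up to one second. A hop then covers between $1/16$ m and 21 m, and Section IV applies with $K=336$. No sound calculus with checkable proofs certifies all eight-car protocols that keep a 10 m clearance under these conditions, even if it only has to prove collision freedom on error-free hardware.

**Example 2.** Lemma 2 also applies to bounded plants with uncertain gains. Let four variables $y_j\in(0,1]$ obey $y_j'=c_j(t)(\ln2)\,y_j$. A finite controller holds $c_j$ at 0, or selects $c_j(t)\in[-2,-1]$ or $c_j(t)\in[1,2]$ for an uncertain time between 1 and 2. It reads $y_j$ with error up to $1/64$, and selects growth only after a reading of at most $1/32$. Then $-\log y_j$ is a 4-register. So it is undecidable whether the controller reaches a given state, even when all runs agree on the answer.

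## VII. Conclusion

In the model studied here, a safety margin does not guarantee that a protocol can be certified. With unbounded gaps and unlimited radio range, eight cars can simulate any computation under errors of any size that preserve the signs of accelerating and braking. With exact timers and actuators, any uncertainty in the packet delay lets two cars do so within a bounded gap. Certification becomes possible under the hypotheses of Theorem 3, which combine bounded gaps and speeds with a margin on both radar and actuators.

These results limit general verification methods. They do not affect particular envelopes such as that of [1]. The gaps in Theorem 1 grow like towers of exponentials, and the number eight is not claimed to be minimal.

Two cases remain open: unbounded gaps when even parked cars drift, and bounded gaps when timers drift but coasting is exact.
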